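\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}

\usepackage{bm}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bracket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\EXC}{{\rm EXC}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}

\begin{document}

\title{Log-rank characterization of zero-error quantum exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Alice and Bob hold $k$ instances of a Boolean function, and Bob must name, with certainty, one $k$-bit string that is not the list of answers. We show that for every total function of rank $r$, two messages of $O(\log r)$ qubits suffice once $k\geq4(r+1)$. Conversely, without prior entanglement, $\frac12\log(r/2k)$ qubits are necessary. Thus, if the use of $k$ instances is charged $\log k$, the zero-error quantum complexity of exclusion is $\Theta(\log r)$. We deduce that the log-rank conjecture holds if and only if, in this measure, the quantum advantage for total functions is at most polynomial. For the partial function of unique disjointness the advantage is exponential. In the query model, the zero-error quantum complexity of exclusion on sufficiently many instances is within a factor of two of the polynomial degree, for every partial Boolean function.
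\end{abstract}

\maketitle

\section{Introduction}

Communication complexity \cite{yao} asks how much two players must say to each other in order to evaluate a function $f$ of their private inputs. One of its oldest lower bounds is $\log r$, where $r$ is the real rank of the matrix of $f$ \cite{ms}. Up to a constant factor, the bound also holds for zero-error quantum protocols \cite{bdw}. The log-rank conjecture \cite{ls} asserts that it is polynomially tight for classical protocols. The best general upper bound is $O(\sqrt r)$ \cite{st}, and some functions need $\Omega(\log^2r)$ bits \cite{pab}. It is not known how to turn low rank into a protocol of polylogarithmic cost even with quantum messages, and the analogous statement for approximate rank is false \cite{cms,abt,sdw}. In query complexity the corresponding lower bound is the polynomial degree \cite{bbcmw}, which can be exponentially far from the quantum query complexity of a partial function \cite{ab}.

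Quantum messages are unusually good at a different kind of task, that of ruling out an answer. In the exclusion game of Perry, Jain, and Oppenheim (PJO) \cite{pjo}, Alice has an $n$-bit string and Bob has $m$ positions. After one message from Alice, Bob must name an $m$-bit string that she does not have in those positions. Using the measurement of Pusey, Barrett, and Rudolph (PBR) \cite{pbr,cfs,bjop}, PJO won this game, for large $m$, while revealing a vanishing amount of information. Liu, Perry, Zhu, Koh, and Aaronson \cite{lpzka} then asked whether this saving in information can become a saving in communication. In a range of $m$ they proved that $\Omega(\log n)$ qubits are needed, which gives a ``doubly infinite'' gap between the two quantities. They also shortened the PJO message polynomially by keeping only its components of low Hamming weight, at the price of a small error.

In this paper, we determine how much communication quantum exclusion needs for an arbitrary total function. The players receive $k$ instances of $f$, they may interact, and Bob has to exclude one of the $2^k$ possible lists of answers. Our main result, Theorem~\ref{main}, is that the cost of doing so with zero error is governed by the rank. With $4(r+1)$ instances, $4\log r+O(1)$ qubits suffice. With any number $k$ of instances and no prior entanglement, $\frac12\log(r/2k)$ qubits are necessary. We call the minimum over $k$ of the communication plus $\log k$ the \emph{exclusion complexity} of $f$. Its quantum version is therefore $\Theta(\log r)$: for this task the log-rank bound is tight up to a constant factor. Some charge for $k$ is unavoidable in such a statement, as we show by an example.

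The classical exclusion complexity of a total function is polynomially related to its deterministic communication complexity. Hence the log-rank conjecture is \emph{equivalent} to the absence of a superpolynomial quantum advantage in zero-error exclusion for total functions. A quadratic advantage does occur. For the partial function of unique disjointness, on $O(n^2)$ instances, $O(\log n)$ qubits replace $\Omega(n)$ bits, although solving even one instance takes $\Omega(\sqrt n)$ qubits. The rank bound also yields a zero-error doubly infinite gap that survives unlimited interaction, a setting left open in Ref.~\cite{lpzka}.

Next, we allow error. The exponential separation persists if the classical players may err with probability $\kappa^k$, for any fixed $\kappa<1/2$. If the permitted error is half that of a random guess, then classical and quantum exclusion complexities agree up to constants, and both are given by the discrepancy. Finally, our strategy works in the query model, where it shows that the polynomial method is tight for zero-error exclusion on sufficiently many instances. Table~\ref{summary} collects these results.

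\begin{table}[b]
\caption{The cost of excluding one answer. The first two rows concern total functions, include the charge $\log k$, and hold up to additive constants. The last row concerns partial functions and sufficiently large $k$.}
\label{summary}
\begin{ruledtabular}
\begin{tabular}{lcc}
Model, error & Classical & Quantum\\
\hline
Comm., $0$ & $\Omega(\sqrt{D})$ to $D$ & $\Theta(\log r)$\\
Comm., $2^{-k-1}$ & $\Theta(\log\frac1{\disc})$ & $\Theta(\log\frac1{\disc})$\\
Queries, $0$ & decision-tree depth & $\Theta(\deg)$
\end{tabular}
\end{ruledtabular}
\end{table}

The classical task was introduced under the name \emph{elimination} by Ambainis \emph{et al.}\ \cite{abgkt}, and studied further by Beimel \emph{et al.}\ \cite{bbkw}. Chattopadhyay \emph{et al.}\ \cite{cdklm} proved a classical lower bound for it in terms of discrepancy. Quantum exclusion has been used for particular one-way tasks in Refs.~\cite{hb,roy}. The closest precedents for our characterization concern other algebraic quantities. Nondeterministic quantum complexity is given by nondeterministic rank or degree \cite{dw}, quantum query complexity in expectation by sum-of-squares degree \cite{klw}, and ordinary quantum query complexity by completely bounded forms \cite{abp}. Here the ordinary rank and degree appear, and the protocols must succeed with certainty on every input.

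\section{Complexities of communication tasks}

Let $X$ and $Y$ be finite sets, and let $f$ map a subset of $X\times Y$ to $\{\pm1\}$. We call $f$ total if it is defined everywhere, and its rank is then the real rank of the matrix $(f(x,y))$. A rectangle is a set $A\times B$ with $A\subseteq X$ and $B\subseteq Y$. Logarithms are in base two, and $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

Protocols may have any number of rounds, with the order and lengths of the messages fixed in advance. Local computation and shared randomness are free, and there is no prior entanglement. As in Ref.~\cite{lpzka}, $\bar C_{CC}(\Xi)$ and $\bar Q_{CC}(\Xi)$ are the least numbers of bits and qubits that suffice for a task $\Xi$. At zero error the shared randomness can be fixed, since there are finitely many inputs.

For total $f$, let $D(f)$ be the deterministic cost of letting Bob learn $f(x,y)$. Let $\Cov(f)$ be the least number of monochromatic rectangles covering $X\times Y$. Aho, Ullman, and Yannakakis \cite{auy} proved that
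\begin{equation}\label{auy}
D(f)=O\big(1+\log^2\Cov(f)\big).
\end{equation}

For interactive protocols, $\bar Q_{IC}$ denotes Touchette's quantum information complexity \cite{tou}, under the worst input distribution. The information cost of a protocol is a sum of conditional mutual informations, one for each message. We use only that each term is at most twice the von Neumann entropy of that message, with the inputs averaged over.

\section{Exclusion game}

In the game $\EXC_{f,k,\gamma}$, Alice receives $\bx=(x_1,\dots,x_k)$ and Bob receives $\by=(y_1,\dots,y_k)$, with every $(x_i,y_i)$ in the domain of $f$. Bob outputs $z\in\{\pm1\}^k$. He errs if $z$ equals
\begin{equation}
f^k(\bx,\by)=\big(f(x_1,y_1),\dots,f(x_k,y_k)\big),
\end{equation}
and on each input he may do so with probability at most $\gamma$. As in the PJO game, Alice need not learn $z$. That game is the one-way version for the index function, with all of Alice's inputs equal and all of Bob's distinct.

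At zero error, more instances can only help, because the extra ones may be ignored. We charge for them the length of an index, and define the \emph{exclusion complexities}
\begin{equation}\label{defE}
E_\lambda(f)=\min_{k\geq1}\big\{\bar\lambda_{CC}(\EXC_{f,k,0})+\log k\big\}
\end{equation}
for $\lambda=C,Q$.

All of our quantum strategies end with the following measurement. It is an analog of the PBR measurement for states that have only components of Hamming weight zero and one.

\begin{lem}\label{measure}
Let $k\geq2$ be even. Let $g_0,g_1,\dots,g_k$ be nonzero orthogonal vectors with $\|g_1\|=\dots=\|g_k\|$ and $\|g_0\|\leq k\|g_1\|$. There is a measurement with outcomes in $\{\pm1\}^k$ that, for every $s\in\{\pm1\}^k$, never returns $s$ on the state proportional to $g_0+\sum_js_jg_j$.
\end{lem}
\begin{proof}
Put $e_j=g_j/\|g_j\|$, and choose $\theta$ with $\cos\theta=\|g_0\|/(k\|g_1\|)$. Define
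\begin{equation}
\zeta_z=2^{-k/2}\Big(e_0-\sum_{j=1}^k e^{(-1)^j{\rm i}\theta}z_je_j\Big).
\end{equation}
The cross terms cancel in $\sum_z\ketbra{\zeta_z}{\zeta_z}$, which is thus the identity on the span of the $e_j$. Complete these operators to a measurement in any way outside the span. The inner product of $\zeta_s$ with $g_0+\sum_js_jg_j$ is $2^{-k/2}(\|g_0\|-k\|g_1\|\cos\theta)=0$.
\end{proof}

\section{Zero-error quantum communication complexity}

Say that $f$ has a \emph{$(d,L)$ factorization}, where $L\geq1$, if for $b=\pm1$ there are vectors $u_x^b,v_y^b\in\mathbb R^d$ of norm at most one with
\begin{equation}\label{fact}
\langle u_x^b,v_y^b\rangle=[f(x,y)=b]/L
\end{equation}
throughout the domain of $f$.

Such a factorization lets the players produce an amplitude of size $1/L$ that carries the answer. Lemma~\ref{measure} can use an amplitude this small when $k$ is of order $L^2$. The difficulty is the rest of the state, which depends on Alice's input in an uncontrolled way and which the players have no evident means of erasing. We arrange that this unwanted part, if it is ever observed, certifies the answer to one instance.

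\begin{lem}\label{protocol}
Let $f$ be a possibly partial function with a $(d,L)$ factorization, and let $k\geq4L^2$ be even. Then $\EXC_{f,k,0}$ can be won with two messages of $\lceil\log(2k(d+3))\rceil$ qubits each.
\end{lem}

The strategy is as follows. Pad the vectors to unit length, and let $e$ be a unit vector orthogonal to all of them. Bob sends the uniform superposition of the states $\ket{i,b}\ket{v^b_{y_i}}$. Alice reflects the last register in the hyperplane orthogonal to $u^b_{x_i}+e$, and returns the message. By Eq.~\eqref{fact}, branch $(i,b)$ is disturbed only if $f(x_i,y_i)=b$. Bob tests whether the register has left the plane spanned by $v^b_{y_i}$ and $e$. If it has, he knows one answer and contradicts it. If it has not, the remaining state depends on Alice's input only through the list of answers, and it has the form required by Lemma~\ref{measure}. The reflection is that of Grover's algorithm \cite{grover}, and the use of a negative test recalls interaction-free measurement \cite{ev}. Appendix~\ref{app:lemmas} contains the calculation.

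\begin{thm}\label{main}
Let $f$ be a total function of rank $r$. For every $k$,
\begin{equation}\label{lower}
\bar Q_{CC}(\EXC_{f,k,0})\geq\tfrac12\log\frac{r}{2k}.
\end{equation}
For every $k\geq4(r+1)$, a two-message strategy achieves
\begin{equation}\label{upper}
\bar Q_{CC}(\EXC_{f,k,0})\leq2\big\lceil\log\big(8(r+1)(r+4)\big)\big\rceil.
\end{equation}
Consequently,
\begin{equation}
\tfrac12(\log r-1)\leq E_Q(f)\leq5\log r+O(1).
\end{equation}
\end{thm}
\begin{proof}[Proof outline]
John's ellipsoid theorem gives $f$ an $(r+1,\sqrt{r+1})$ factorization, so Eq.~\eqref{upper} follows from Lemma~\ref{protocol}.

For the lower bound, the output probabilities of a $q$-qubit protocol are linear functions of a vector $w(\bx)$ of dimension $4^q$. Each $\by$ divides Alice's inputs into $2^k$ classes according to the list of answers. If $k(4^q+1)<r$, we can choose $y_1,\dots,y_k$ one at a time so that the affine hulls of the images of all these classes share a point. At that point every output probability vanishes, and yet their sum is one. The full argument is in Appendix~\ref{app:main}.
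\end{proof}

The dependence on $k$ in Eq.~\eqref{lower} cannot be removed. Appendix~\ref{app:hats} shows that for equality on $r$ symbols, two classical bits suffice with $O(r^2\log^2r)$ instances.

The PJO game is easy with interaction, since Bob can simply ask for one bit. Theorem~\ref{main} provides games that remain hard with interaction while still requiring almost no information.

\begin{cor}\label{doubly}
Let $f$ be the inner product modulo two on $n$ bits. Let $k$ be even and polynomially bounded in $n$, with $k/n\to\infty$. Then $\EXC_{f,k,0}$ has $\bar Q_{IC}=O(n/k)=o(1)$ and $\bar Q_{CC}\geq n/2-O(\log n)$.
\end{cor}
\begin{proof}
The rank is $2^n$, which gives the lower bound. For the upper bound, Bob sends
\begin{equation}
\sqrt{\frac{k}{k+1}}\,\ket{0}+\frac{1}{\sqrt{k(k+1)}}\sum_{i=1}^k\ket{i,y_i}.
\end{equation}
Alice multiplies $\ket{i,y}$ by $f(x_i,y)$ and returns the state. Bob erases $y_i$ and applies Lemma~\ref{measure}. Both messages have weight $1/(k+1)$ outside $\ket0$, in a space of dimension $k2^n$. Under any input distribution their entropies are at most $h(\frac1{k+1})+\frac{n+\log k}{k+1}$, where $h$ is the binary entropy.
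\end{proof}

\section{Gaps between quantum and classical exclusion}

To compare Theorem~\ref{main} with classical strategies, we transfer rectangle bounds from one instance to the exclusion game, losing only a factor of $2k$.

\begin{lem}\label{classical}
Let $f$ be possibly partial, and let $\mu$ be a probability distribution on $X\times Y$. For $b=\pm1$, let $\mu_b$ be a nonnegative measure supported on $f^{-1}(b)$, and let $Z$ be the total mass of $\mu_++\mu_-$. Suppose that $\mu(R)\leq\mu_b(R)+\eta$ for every rectangle $R$ and both $b$. Then every $c$-bit strategy for $\EXC_{f,k,\gamma}$ satisfies
\begin{equation}
2^{c+1}k\eta\geq1-\gamma Z^k.
\end{equation}
\end{lem}

Appendix~\ref{app:classical} proves this lemma. Its first consequence is the following.

\begin{thm}\label{cover}
For every total $f$, we have $E_C(f)\leq D(f)$ and $\log\Cov(f)\leq3E_C(f)+3$. In particular, $D(f)=O(1+E_C(f)^2)$.
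\end{thm}
\begin{proof}
The first inequality is the case $k=1$ of Eq.~\eqref{defE}. For the second, delete repeated rows and columns, which changes none of the quantities involved. A row is determined by its entries in $r$ independent columns, so $|X|\leq2^r$, and likewise $|Y|\leq2^r$.

Suppose that $c$ bits suffice for $\EXC_{f,k,0}$. Given any $\mu$, let $\eta$ be the largest $\mu$-measure of a monochromatic rectangle, and let $\mu_b$ be the counting measure on $f^{-1}(b)$. A rectangle either has $\mu_b(R)\geq1$ or is monochromatic, so Lemma~\ref{classical} gives $\eta\geq1/(2^{c+1}k)$.

Apply this repeatedly, with $\mu$ uniform on the entries not yet covered. All entries are covered after at most $1+2^{c+1}k\ln4^r\leq2^{c+2}kr$ steps. Equation~\eqref{lower} gives $r\leq2k4^c$, so $\Cov(f)\leq8^{c+1}k^2$. The last assertion follows from Eq.~\eqref{auy}.
\end{proof}

\begin{cor}\label{equiv}
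The following statements are equivalent.
\begin{itemize}
\item There is a constant $a$ such that $D(f)\leq(2+\log r)^a$ for every total $f$ of rank $r$ (the log-rank conjecture).
\item There is a constant $a'$ such that $E_C(f)\leq(2+E_Q(f))^{a'}$ for every total $f$.
\end{itemize}
Moreover, there are total functions $f_n$ with $E_Q(f_n)=O(n)$ and $E_C(f_n)=\Omega(n^2)$.
\end{cor}
\begin{proof}
By Theorems~\ref{main} and~\ref{cover}, $E_Q$ is linearly related to $\log r$, and $E_C$ is polynomially related to $D$. This gives the equivalence.

Pabbaraju \cite[Corollary 4.1]{pab} constructs Boolean matrices whose ones can be partitioned into $2^{O(n)}$ rectangles, while covering their zeros takes $2^{\Omega(n^2)}$ rectangles. These have $\log r=O(n)$ and $\log\Cov=\Omega(n^2)$, and the same two theorems apply.
\end{proof}

For partial functions the gap can be much larger. In unique disjointness $U_n$, the inputs $x,y\in\{0,1\}^n$ are promised to satisfy $\langle x,y\rangle\in\{0,1\}$, and $U_n(x,y)=1-2\langle x,y\rangle$. Solving one instance takes $\Omega(\sqrt n)$ qubits, even with bounded error \cite{raz03}.

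\begin{thm}\label{udisj}
Let $k=4(n+1)^2$, and fix $0\leq\kappa<1/2$. Then
\begin{align}
\bar Q_{CC}(\EXC_{U_n,k,0})&\leq6\log n+O(1),\\
\bar C_{CC}(\EXC_{U_n,k,\kappa^k})&=\Omega(n).
\end{align}
\end{thm}
\begin{proof}
The indicators of the two values of $U_n$ are $\langle x,y\rangle$ and $\langle(1,x),(1,-y)\rangle$. Dividing every vector by $\sqrt{n+1}$ gives an $(n+1,n+1)$ factorization, and Lemma~\ref{protocol} proves the upper bound.

For the lower bound, discard up to three positions so that $n=4\ell-1$. Let $\nu_+$ and $\nu_-$ be uniform on the pairs of $\ell$-element sets with intersection of size zero and one, respectively. Braun \emph{et al.}\ \cite[Lemma 4]{bfps}, sharpening Razborov's lemma \cite{raz92}, show that for fixed $0<\epsilon<1$ every rectangle satisfies
\begin{equation}
(1-\epsilon)\nu_+(R)-\nu_-(R)\leq2^{-\Omega(n)}.
\end{equation}
Apply Lemma~\ref{classical} with $\mu=\mu_+=\nu_+$ and $\mu_-=\nu_-/(1-\epsilon)$. Then $\eta=2^{-\Omega(n)}$ and $Z=1+1/(1-\epsilon)$. Choose $\epsilon$ so small that $\kappa Z<1$. We obtain $2^{c+1}k\eta\geq1-\kappa Z$, and hence $c=\Omega(n)$.
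\end{proof}

\section{Robustness against error}

A random guess errs with probability $2^{-k}$, so the condition $\kappa<1/2$ in Theorem~\ref{udisj} is best possible. We now ask what it costs merely to halve the error of a guess. Define $E'_\lambda(f)$ by Eq.~\eqref{defE} with error $2^{-k-1}$ in place of zero.

The \emph{margin} $\rho(f)$ of a total function is the maximum of $\min_{x,y}f(x,y)\langle u_x,v_y\rangle$ over real unit vectors of any dimension. It lies between $\disc(f)$ and $8\disc(f)$, where $\disc(f)$ is the discrepancy under the hardest distribution \cite{lsh}.

\begin{thm}\label{error}
For every total $f$ of margin $\rho$,
\begin{equation}
\tfrac12\log\tfrac1\rho-1\leq E'_Q(f)\leq E'_C(f)\leq2\log\tfrac1\rho+O(1).
\end{equation}
\end{thm}
\begin{proof}[Proof outline]
Random hyperplanes turn each instance into a pair of signs whose product is correlated with the answer. Alice sends only the majority of her signs, as in the one-bit strategy of PJO recorded in Ref.~\cite{lpzka}. This suffices for $k=O(\rho^{-2})$. For the lower bound, we expand the error probability into parities of the answers and bound each parity by a product theorem. This is a quantum counterpart of the bound of Ref.~\cite{cdklm}. Both calculations are in Appendix~\ref{app:error}.
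\end{proof}

\section{Zero-error quantum query complexity}

Now let $f$ be a nonconstant function from a subset of $\{\pm1\}^n$ to $\{\pm1\}$. An algorithm has the usual oracle access to the $kn$ bits of $k$ inputs from the domain. It must output, with certainty, a string different from their list of values. Let $T_k(f)$ be the least number of quantum queries that suffices in the worst case. Let $\deg(f)$ be the least degree of a real polynomial that equals $f$ on its domain. No condition is imposed off the domain.

\begin{thm}\label{query}
For every $k$, $T_k(f)\geq\frac12\deg(f)$. Conversely, suppose that $f$ agrees on its domain with a multilinear polynomial of degree $d$ whose coefficients have absolute sum $W$. Then $T_k(f)\leq2d$ for every even $k\geq(1+W)^2$. Hence
\begin{equation}
\tfrac12\deg(f)\leq\lim_{k\to\infty}T_k(f)\leq2\deg(f).
\end{equation}
\end{thm}
\begin{proof}[Proof outline]
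The monomials of the polynomial give a factorization for which Alice's reflection can be implemented with $2d$ queries. For the lower bound, a dual polynomial supplies the common point of affine hulls that was used in Theorem~\ref{main}. See Appendix~\ref{app:query}.
\end{proof}

Classically, extra instances do not reduce the worst-case number of queries at zero error. If an algorithm makes fewer queries than the decision-tree depth of $f$, an adversary can keep the value of every instance undetermined, and then every output may be wrong.

For example, deciding whether $n$ bits contain zero or one marked position has degree one, with polynomial $1-n+\sum_jx_j$. Given $4n^2$ instances, two quantum queries exclude an answer with certainty. A classical algorithm needs $n$ queries, and a quantum algorithm needs $\Omega(\sqrt n)$ to solve a single instance \cite{bbbv}.

\section{Concluding remarks}

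We have shown that two basic algebraic lower bounds, the logarithm of the rank and the polynomial degree, are attained up to constant factors by zero-error quantum exclusion. The strategy uses one reflection and a measurement of PBR type. Our results do not decide the log-rank conjecture. They restate it as the claim that, for total functions, this one quantum strategy can be replaced by a classical one with polynomial overhead in exclusion complexity. Similarly, the log-rank conjecture for zero-error quantum protocols says exactly that computing a total function is at most polynomially harder than excluding an answer.

Three questions remain. We do not know whether Eq.~\eqref{lower} survives prior entanglement. For partial functions we have no converse to Lemma~\ref{protocol} in the communication model. Finally, it would be interesting to find the exact limit in Theorem~\ref{query}, and the full dependence of $T_k(f)$ on $k$.

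\begin{thebibliography}{99}
\bibitem{yao} A. C.-C. Yao, in \emph{Proc. 11th STOC} (1979), p. 209.
\bibitem{ms} K. Mehlhorn and E. M. Schmidt, in \emph{Proc. 14th STOC} (1982), p. 330.
\bibitem{bdw} H. Buhrman and R. de Wolf, Communication complexity lower bounds by polynomials, arXiv:cs/9910010.
\bibitem{ls} L. Lov\'asz and M. Saks, in \emph{Proc. 29th FOCS} (1988), p. 81.
\bibitem{st} B. Sudakov and I. Tomon, Matrix discrepancy and the log-rank conjecture, arXiv:2311.18524.
\bibitem{pab} C. Pabbaraju, Optimal unambiguous DNFs and Alon-Saks-Seymour, arXiv:2608.02533.
\bibitem{cms} A. Chattopadhyay, N. S. Mande, and S. Sherif, J. ACM \textbf{67}, 23 (2020).
\bibitem{abt} A. Anshu, N. G. Boddu, and D. Touchette, arXiv:1811.10525.
\bibitem{sdw} M. Sinha and R. de Wolf, arXiv:1811.10090.
\bibitem{bbcmw} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, J. ACM \textbf{48}, 778 (2001).
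\bibitem{ab} A. Ambainis and A. Belovs, arXiv:2301.09218.
\bibitem{pjo} C. Perry, R. Jain, and J. Oppenheim, Phys. Rev. Lett. \textbf{115}, 030504 (2015).
\bibitem{pbr} M. F. Pusey, J. Barrett, and T. Rudolph, Nat. Phys. \textbf{8}, 475 (2012).
\bibitem{cfs} C. M. Caves, C. A. Fuchs, and R. Schack, Phys. Rev. A \textbf{66}, 062111 (2002).
\bibitem{bjop} S. Bandyopadhyay, R. Jain, J. Oppenheim, and C. Perry, Phys. Rev. A \textbf{89}, 022336 (2014).
\bibitem{lpzka} Z.-W. Liu, C. Perry, Y. Zhu, D. E. Koh, and S. Aaronson, Doubly infinite separation of quantum information and communication, arXiv:1507.03546.
\bibitem{abgkt} A. Ambainis, H. Buhrman, W. Gasarch, B. Kalyanasundaram, and L. Torenvliet, J. Comput. Syst. Sci. \textbf{63}, 148 (2001).
\bibitem{bbkw} A. Beimel, S. Ben Daniel, E. Kushilevitz, and E. Weinreb, Comput. Complex. \textbf{23}, 1 (2014).
\bibitem{cdklm} A. Chattopadhyay, P. Dvo\v{r}\'ak, M. Kouck\'y, B. Loff, and S. Mukhopadhyay, in \emph{Proc. 34th STACS} (2017), p. 21:1.
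\bibitem{hb} V. Havl\'{\i}\v{c}ek and J. Barrett, Phys. Rev. Research \textbf{2}, 013326 (2020).
\bibitem{roy} P. Roy, arXiv:2611.40785.
\bibitem{dw} R. de Wolf, SIAM J. Comput. \textbf{32}, 681 (2003).
\bibitem{klw} J. Kaniewski, T. Lee, and R. de Wolf, Query complexity in expectation, in \emph{Proc. 42nd ICALP} (2015).
\bibitem{abp} S. Arunachalam, J. Bri\"et, and C. Palazuelos, SIAM J. Comput. \textbf{48}, 903 (2019).
\bibitem{auy} A. V. Aho, J. D. Ullman, and M. Yannakakis, in \emph{Proc. 15th STOC} (1983), p. 133.
\bibitem{tou} D. Touchette, Quantum information complexity, in \emph{Proc. 47th STOC} (2015).
\bibitem{grover} L. K. Grover, in \emph{Proc. 28th STOC} (1996), p. 212.
\bibitem{ev} A. C. Elitzur and L. Vaidman, Found. Phys. \textbf{23}, 987 (1993).
\bibitem{raz03} A. A. Razborov, Izv. Math. \textbf{67}, 145 (2003).
\bibitem{bfps} G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, Approximation limits of linear programs (beyond hierarchies), arXiv:1204.0957.
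\bibitem{raz92} A. A. Razborov, Theor. Comput. Sci. \textbf{106}, 385 (1992).
\bibitem{lsh} N. Linial and A. Shraibman, Combin. Probab. Comput. \textbf{18}, 227 (2009).
\bibitem{bbbv} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. \textbf{26}, 1510 (1997).
\bibitem{yao93} A. C.-C. Yao, in \emph{Proc. 34th FOCS} (1993), p. 352.
\bibitem{kremer} I. Kremer, Master's thesis, Hebrew University of Jerusalem (1995).
\bibitem{lmss} N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, Combinatorica \textbf{27}, 439 (2007).
\bibitem{hats} N. Alon, O. Ben-Eliezer, C. Shangguan, and I. Tamo, The hat guessing number of graphs, arXiv:1812.09752.
\bibitem{csuu} R. Cleve, W. Slofstra, F. Unger, and S. Upadhyay, Comput. Complex. \textbf{17}, 282 (2008).
\bibitem{lss} T. Lee, A. Shraibman, and R. \v{S}palek, A direct product theorem for discrepancy, in \emph{Proc. 23rd CCC} (2008).
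\end{thebibliography}

\onecolumngrid
\appendix

\section{Lemmas for Theorems \ref{main}, \ref{error} and \ref{query}}\label{app:lemmas}

We first isolate the step shared by the communication and query strategies.

\begin{lem}\label{reflect}
Let $L\geq1$, let $k\geq4L^2$ be even, and let $\mathcal H$ be a finite-dimensional Hilbert space containing orthonormal vectors $\ket0,\ket1$. There is a measurement on $\mathbb C^k\otimes\mathbb C^2\otimes\mathcal H$, with outcomes in $\{\pm1\}^k$, that has the following property. Let $s\in\{\pm1\}^k$, and let $\ket{u_{i,b}}$, for $1\leq i\leq k$ and $b=\pm1$, be any unit vectors with
\begin{equation}
\bracket{0}{u_{i,b}}=[s_i=b]/L,\qquad\bracket{1}{u_{i,b}}=0.
\end{equation}
Then the measurement never returns $s$ on the state
\begin{equation}
\ket\Psi=\frac1{\sqrt{2k}}\sum_{i,b}\ket{i,b}\otimes R_{i,b}\ket0,\qquad
R_{i,b}=I-\big(\ket{u_{i,b}}+\ket1\big)\big(\bra{u_{i,b}}+\bra1\big).
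\end{equation}
\end{lem}
\begin{proof}
The vector $\ket{u_{i,b}}+\ket1$ has squared norm two, so $R_{i,b}$ is a reflection. Put $P=I-\ketbra00-\ketbra11$ and $\ket\chi=L^{-2}\ket0+L^{-1}\ket1$. Direct calculation gives
\begin{equation}\label{branch}
R_{i,b}\ket0=\ket0-[s_i=b]\,\ket\chi-[s_i=b]\,L^{-1}P\ket{u_{i,b}}.
\end{equation}
First perform the projective measurement consisting of the $2k$ projectors $\ketbra{i,b}{i,b}\otimes P$ and the single projector $I\otimes(I-P)$. By Eq.~\eqref{branch}, outcome $(i,b)$ can occur only when $s_i=b$. In that case output any $z$ with $z_i=-b$.

For the remaining outcome, use $[s_i=b]=(1+bs_i)/2$. The state is then proportional to $g_0+\sum_is_ig_i$, where
\begin{equation}
g_0=\sum_{i,b}\ket{i,b}\otimes\big(\ket0-\tfrac12\ket\chi\big),\qquad
g_i=-\frac12\sum_bb\,\ket{i,b}\otimes\ket\chi.
\end{equation}
These vectors depend neither on $s$ nor on the $u_{i,b}$. The $g_i$ with $i\geq1$ are mutually orthogonal, and they are orthogonal to $g_0$ because $\sum_bb=0$. Their norms satisfy
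\begin{equation}
\|g_0\|^2=2k\Big(1-\frac3{4L^2}+\frac1{4L^4}\Big)\leq2k,\qquad
\|g_i\|^2=\frac12\Big(\frac1{L^2}+\frac1{L^4}\Big)\geq\frac1{2L^2}.
\end{equation}
Since $k\geq4L^2$, we have $k^2\|g_1\|^2\geq2k\geq\|g_0\|^2$. Finish with the measurement of Lemma~\ref{measure}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{protocol}]
Extend the $u_x^b$ to unit vectors using one new coordinate, and the $v_y^b$ using another. Their inner products are unchanged. Let $e$ be the unit vector in a third new coordinate. Bob sends
\begin{equation}
\frac1{\sqrt{2k}}\sum_{i,b}\ket{i,b}\ket{v^b_{y_i}},
\end{equation}
a state in dimension $2k(d+3)$. Controlled on $(i,b)$, Alice applies the reflection $I-(u^b_{x_i}+e)(u^b_{x_i}+e)^{\mathsf T}$, and she returns the whole message. Controlled on $(i,b)$, Bob applies an orthogonal map $V_{i,b}$ that takes $v^b_{y_i}$ to $\ket0$ and $e$ to $\ket1$. He now holds the state $\ket\Psi$ of Lemma~\ref{reflect}, with $s=f^k(\bx,\by)$ and $u_{i,b}=V_{i,b}u^b_{x_i}$. The hypotheses of that lemma follow from Eq.~\eqref{fact} and the choice of $e$.
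\end{proof}

The lower bounds use the standard decomposition of Yao and Kremer \cite{yao93,kremer}.

\begin{lem}\label{kremer}
With the shared randomness fixed, the output probabilities of a $q$-qubit protocol have the form
\begin{equation}\label{decomp}
p_z(\bx,\by)=\sum_{t,t'\in\{0,1\}^q}\bracket{\alpha_t(\bx)}{\alpha_{t'}(\bx)}\,\bra{\beta_t(\by)}P_{z|\by}\ket{\beta_{t'}(\by)},
\end{equation}
where $\{P_{z|\by}\}_z$ is Bob's final measurement and all the vectors have norm at most one.
\end{lem}
\begin{proof}
Purify the local operations. After $j$ qubits have been sent, the joint state has the form $\sum_{t\in\{0,1\}^j}\ket{\alpha_t(\bx)}\ket{\beta_t(\by)}$, with vectors of norm at most one. This is true initially and is preserved by local isometries. When a qubit is sent, expanding it in the computational basis splits each term in two without increasing any norm.
\end{proof}

The last lemma is the main step of the rank lower bound. We write $\aff$ for the complex affine hull, with $\aff\emptyset=\emptyset$.

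\begin{lem}\label{hulls}
Let $f$ be total of rank $r$, and suppose that $k(N+1)<r$. For every map $w:X^k\to\mathbb C^N$ there is a $\by\in Y^k$ such that
\begin{equation}
\bigcap_{z\in\{\pm1\}^k}\aff\{w(\bx):f^k(\bx,\by)=z\}\neq\emptyset.
\end{equation}
\end{lem}
\begin{proof}
It suffices to prove this for a submatrix. We may therefore assume that $|X|=|Y|=r$ and that the columns $f(\cdot,y)$ are linearly independent.

Consider first a single coordinate. Let $F\subseteq X$ and $g:F\to\mathbb C^N$. Call $y$ \emph{bad} for $(F,g)$ if the two sets $\aff\{g(x):x\in F,\ f(x,y)=b\}$, $b=\pm1$, are disjoint. In that case some affine function $\varphi$ on $\mathbb C^N$ satisfies $\varphi(g(x))=f(x,y)$ for all $x\in F$. Indeed, if one set is empty, a constant will do. Otherwise write the sets as $a_++V_+$ and $a_-+V_-$. Disjointness means that $a_+-a_-\notin V_++V_-$. Take a linear functional that vanishes on $V_++V_-$ but not on $a_+-a_-$, and rescale and shift it.

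The functions on $X$ that agree on $F$ with some $\varphi\circ g$ form a vector space of dimension at most $N+1+(r-|F|)$. It contains every bad column. By linear independence, a uniformly random $y$ satisfies
\begin{equation}\label{bad}
\Pr[y\text{ is bad for }(F,g)]\leq\frac{N+1}{r}+\frac{r-|F|}{r}.
\end{equation}

We now construct, for $j=0,\dots,k$, columns $y_1,\dots,y_j$, a set $S_j\subseteq X^{k-j}$, and a map $w_j:S_j\to\mathbb C^N$ with two properties.
\begin{itemize}
\item[(a)] $S_j$ omits at most a fraction $j(N+1)/r$ of $X^{k-j}$.
\item[(b)] For every $\bx'\in S_j$ and every $z\in\{\pm1\}^j$,
\[
w_j(\bx')\in\aff\{w(x_1,\dots,x_j,\bx'):f(x_i,y_i)=z_i\text{ for all }i\leq j\}.
\]
\end{itemize}
Start with $S_0=X^k$ and $w_0=w$. Given stage $j<k$, each $\bx''\in X^{k-j-1}$ defines a set $F=\{x:(x,\bx'')\in S_j\}$ and a map $g=w_j(\cdot,\bx'')$. The average of $(r-|F|)/r$ over $\bx''$ is the fraction omitted by $S_j$. By Eq.~\eqref{bad} and (a), some column $y_{j+1}$ is bad for at most a fraction $(j+1)(N+1)/r$ of the $\bx''$.

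Let $S_{j+1}$ consist of the other $\bx''$, so that (a) holds. For each of them, let $w_{j+1}(\bx'')$ be a point in both affine hulls. For either value of $z_{j+1}$, this point is an affine combination of points $w_j(x,\bx'')$ with $f(x,y_{j+1})=z_{j+1}$. Applying (b) to each of those points proves (b) at stage $j+1$.

At stage $k$, the set $X^0$ consists of the empty tuple. Since $k(N+1)/r<1$, this tuple belongs to $S_k$. Its image under $w_k$ is the required common point.
\end{proof}

\section{Detailed Proof of Theorem \ref{main}}\label{app:main}

\emph{Upper bound.} For $b=\pm1$, the matrix $M_b(x,y)=[f(x,y)=b]=(1+bf(x,y))/2$ has some rank $d\leq r+1$. We recall the usual factorization argument \cite{lmss}. If $d=0$, use zero vectors. Otherwise write $M_b(x,y)=\langle a_x,c_y\rangle$, with the $a_x$ spanning $\mathbb R^d$, and let $K$ be the convex hull of the $\pm a_x$. By John's theorem, after a linear change of the $a_x$ and the dual change of the $c_y$, the body $K$ lies in the unit ball and contains the ball of radius $1/\sqrt d$. Each $\langle\cdot,c_y\rangle$ is bounded by one in absolute value on $K$, so $\|c_y\|\leq\sqrt d$.

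The vectors $u_x^b=a_x$ and $v_y^b=c_y/\sqrt{r+1}$ thus form an $(r+1,\sqrt{r+1})$ factorization. Lemma~\ref{protocol} with $k=4(r+1)$ gives Eq.~\eqref{upper}. For larger $k$, the players use the first $4(r+1)$ instances and Bob fills in the rest of $z$ arbitrarily.

\emph{Lower bound.} Take a zero-error strategy with $q$ qubits, and fix its shared randomness. Let $w(\bx)\in\mathbb C^{4^q}$ list the inner products $\bracket{\alpha_t(\bx)}{\alpha_{t'}(\bx)}$ of Lemma~\ref{kremer}. Then $p_z(\bx,\by)=\Lambda_{\by,z}(w(\bx))$ for linear functionals $\Lambda_{\by,z}$.

Suppose that $k(4^q+1)<r$. Take $\by$ from Lemma~\ref{hulls}, and let $w_*$ be a common point of the affine hulls. The strategy never errs, so $\Lambda_{\by,z}$ vanishes at each $w(\bx)$ with $f^k(\bx,\by)=z$. Hence $\Lambda_{\by,z}(w_*)=0$ for every $z$. But $\sum_z\Lambda_{\by,z}$ equals one at every $w(\bx)$, and therefore at their affine combination $w_*$. This contradiction shows that $r\leq k(4^q+1)\leq2k4^q$, which is Eq.~\eqref{lower}.

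Adding $\log k$ to Eq.~\eqref{lower}, and $\log(4(r+1))$ to Eq.~\eqref{upper}, gives the bounds on $E_Q(f)$. \qed

\section{Necessity of the dependence on $k$}\label{app:hats}

Alon \emph{et al.}\ \cite[Theorem 1.2]{hats} prove the following for $r\geq2$. There are $k=O(r^2\log^2r)$ positions, divided into two groups, and a rule for each position that guesses its symbol from the symbols in the other group. For every string of length $k$ over $r$ symbols, at least one guess is correct.

Let $f$ be equality on $r$ symbols, which has rank at least $r-1$. For each group, Alice sends the parity of the number of correct guesses on $\bx$. Bob computes the same two bits for $\by$. If they differ from Alice's, then $\bx\neq\by$, and he excludes the answer ``all equal.''

Otherwise he finds a position $i$ that is guessed correctly on $\by$, and excludes ``all equal except at $i$.'' To see that this is safe, suppose that $\bx$ and $\by$ differ exactly at $i$. The guesses in the group of $i$ are then the same for both strings. That group has exactly one fewer correct guess on $\bx$ than on $\by$, so its parities differ. Thus $\bar C_{CC}(\EXC_{f,k,0})\leq2$.

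\section{Detailed Proof of Lemma \ref{classical}}\label{app:classical}

The measure $(\mu_++\mu_-)^{\otimes k}$ has mass $Z^k$ and is supported on valid inputs. Fix all the randomness so that the inputs on which Bob errs have measure at most $\gamma Z^k$. The transcripts partition $X^k\times Y^k$ into at most $2^c$ rectangles. Consider one of them, $A\times B$, on which Bob's output is a function $z(\by)$. The errors within it have measure
\begin{equation}
\operatorname{err}(A\times B)=\sum_{\by\in B}\sum_{\bx\in A}\prod_{j=1}^k\mu_{z_j(\by)}(x_j,y_j).
\end{equation}
We will show that
\begin{equation}\label{onerect}
\mu^{\otimes k}(A\times B)\leq\operatorname{err}(A\times B)+2k\eta.
\end{equation}
Summing over the transcripts then gives $1\leq\gamma Z^k+2^{c+1}k\eta$, as claimed.

Write $\mu(y)$ for the marginal of $\mu$, and consider only values of $y$ with $\mu(y)>0$. For a function $g(\bx,\by)$, define
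\begin{equation}
\mathcal A_jg=\sum_{x_j}\frac{\mu(x_j,y_j)}{\mu(y_j)}\,g,\qquad
\mathcal A_j^bg=\sum_{x_j}\frac{\mu_b(x_j,y_j)}{\mu(y_j)}\,g.
\end{equation}
Let $g_0=[\bx\in A]$, and define pointwise
\begin{equation}
g_j=\min\big\{\mathcal A_jg_{j-1},\ \mathcal A_j^+g_{j-1},\ \mathcal A_j^-g_{j-1}\big\}.
\end{equation}
By induction, $g_j$ takes values in $[0,1]$ and depends only on $x_{j+1},\dots,x_k$ and $y_1,\dots,y_j$.

Let $m_j$ be the expectation of $[\by\in B]\,g_j$ under $\mu^{\otimes k}$. Then $m_0=\mu^{\otimes k}(A\times B)$. For every $z$ we have $g_k\leq\mathcal A_k^{z_k}\cdots\mathcal A_1^{z_1}g_0$. Choosing $z=z(\by)$ at each $\by\in B$ gives $m_k\leq\operatorname{err}(A\times B)$.

It remains to show that $m_{j-1}-m_j\leq2\eta$. Replacing $g_{j-1}$ by $\mathcal A_jg_{j-1}$ leaves $m_{j-1}$ unchanged, so
\begin{equation}
m_{j-1}-m_j\leq\sum_{b=\pm1}\mathbb E\Big([\by\in B]\,\max\big\{0,\mathcal A_jg_{j-1}-\mathcal A_j^bg_{j-1}\big\}\Big).
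\end{equation}
Fix $b$ and all the instances other than the $j$th. Since $g_{j-1}$ does not depend on $y_j$, it becomes a function $u:X\to[0,1]$ of $x_j$ alone. Let $G$ be the set of $y_j$ for which $\by\in B$ and the maximum is positive. The conditional expectation equals
\begin{equation}
\sum_{x\in X,\,y\in G}u(x)\,(\mu-\mu_b)(x,y)=\int_0^1(\mu-\mu_b)\big(\{x:u(x)>\tau\}\times G\big)\,d\tau\leq\eta.
\end{equation}
This proves Eq.~\eqref{onerect}. \qed

\section{Detailed Proof of Theorem \ref{error}}\label{app:error}

\emph{Upper bound.} Let $u_x,v_y$ attain the margin, let $k$ be odd, and put $s=f^k(\bx,\by)$. The players share independent standard Gaussian vectors $G_1,\dots,G_k$. Alice computes $a_i=\operatorname{sign}\langle G_i,u_{x_i}\rangle$, and Bob computes $b_i=\operatorname{sign}\langle G_i,v_{y_i}\rangle$. Each sign is uniform, and
\begin{equation}
s_i\,\mathbb E(a_ib_i)=\frac2\pi\arcsin\big(s_i\langle u_{x_i},v_{y_i}\rangle\big)\geq\frac{2\rho}\pi.
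\end{equation}
Alice sends the majority $\sigma$ of the $a_i$, and Bob outputs $z_i=-\sigma b_i$.

Bob errs only if, for some $\tau=\pm1$, we have both $b=-\tau s$ and $\sigma=\tau$. The first event has probability $2^{-k}$. Conditioned on it, the signs $\tau a_i$ are independent with means at most $-2\rho/\pi$. Hoeffding's inequality bounds the total error probability by $2^{1-k}\exp(-2k\rho^2/\pi^2)$. This is at most $2^{-k-1}$ once $k\geq7/\rho^2$, so $E'_C(f)\leq2\log(1/\rho)+O(1)$. The inequality $E'_Q\leq E'_C$ is immediate.

\emph{Lower bound.} For a real matrix $M$, let $\omega(M)$ be the maximum of $\sum_{x,y}M(x,y)\langle u_x,v_y\rangle$ over real vectors of norm at most one. This norm satisfies $\omega(M\otimes M')=\omega(M)\omega(M')$ \cite{csuu,lss}. The matrices $(\langle u_x,v_y\rangle)$ form a compact convex set, which is unchanged if the vectors are required to have norm exactly one. By the minimax theorem, there is a distribution $\mu$ whose entrywise product with $f$ satisfies $\omega(\mu f)=\rho$. Also $\omega(\mu)=1$.

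Take a $q$-qubit strategy, and fix the shared randomness so that its error under $\mu^{\otimes k}$ is at most $2^{-k-1}$. For $S\subseteq\{1,\dots,k\}$, write $z^S=\prod_{i\in S}z_i$. The operator $\sum_zz^SP_{z|\by}$ has norm at most one. By Eq.~\eqref{decomp}, the real number $\mathbb E(z^S\,|\,\bx,\by)$ is therefore $4^q$ times the inner product of two vectors of norm at most one, depending on $\bx$ and on $\by$ respectively. These vectors can be taken real by separating real and imaginary parts. With $s=f^k(\bx,\by)$, multiplicativity gives $|\mathbb E(z^Ss^S)|\leq4^q\rho^{|S|}$. Hence
\begin{equation}
\frac12\geq2^k\Pr[z=s]=\mathbb E\prod_{i=1}^k(1+z_is_i)\geq1-4^q\big((1+\rho)^k-1\big).
\end{equation}
If $k\rho\leq1$, then $(1+\rho)^k-1\leq2k\rho$, and so $4^qk\rho\geq1/4$. The last inequality also holds if $k\rho>1$. Thus $q+\log k\geq\frac12\log(1/\rho)-1$. \qed

\section{Detailed Proof of Theorem \ref{query}}\label{app:query}

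\emph{Upper bound.} Let $p$ be the given polynomial, and write $(1+bp(x))/2=\sum_{|S|\leq d}c^b_Sx^S$ for $b=\pm1$. Put $L=(1+W)/2$. Then $\sum_S|c_S^b|\leq L$, and $L\geq1$ because $p$ takes a value of modulus one. Define
\begin{equation}
u^b=\sum_S\operatorname{sign}(c^b_S)\sqrt{|c^b_S|/L}\;\ket S,\qquad
v^b=\sum_S\sqrt{|c^b_S|/L}\;\ket S.
\end{equation}
Pad these to unit vectors in two different new coordinates, and let $e$ be a third new unit vector.

Let $O_x$ multiply $\ket S$ by $x^S$ and fix the new coordinates. On the domain of $f$,
\begin{equation}
\langle v^b,O_xu^b\rangle=\frac{1+bp(x)}{2L}=\frac{[f(x)=b]}{L}.
\end{equation}
Moreover,
\begin{equation}\label{conj}
I-(O_xu^b+e)(O_xu^b+e)^{\mathsf T}=O_x\big(I-(u^b+e)(u^b+e)^{\mathsf T}\big)O_x.
\end{equation}
Let $x_1,\dots,x_k$ be the input strings. The map $\sum_i\ketbra ii\otimes O_{x_i}$ takes $d$ queries, one for each element of $S$, performed in superposition over $i$ and $S$.

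The algorithm prepares $(2k)^{-1/2}\sum_{i,b}\ket{i,b}\ket{v^b}$. Controlled on $(i,b)$, it applies the reflection~\eqref{conj} with $x=x_i$, using $2d$ queries in all. It then rotates $v^b$ to $\ket0$ and $e$ to $\ket1$, and applies the measurement of Lemma~\ref{reflect}. This succeeds for every even $k\geq4L^2=(1+W)^2$.

\emph{Lower bound.} Suppose that a zero-error algorithm makes $T$ queries, with $2T<\deg(f)$. Its output probabilities $p_z$ are polynomials of degree at most $2T$ \cite{bbcmw}. On its domain, $f$ lies outside the span of the monomials of degree at most $2T$. There is thus a real function $\phi$ on the domain that is orthogonal to all those monomials and satisfies $\sum_x\phi(x)f(x)=2$. In particular, $\sum_x\phi(x)=0$.

The signed measures $\nu_b(x)=b\,\phi(x)[f(x)=b]$ each have total mass one. They agree on every monomial of degree at most $2T$, since $\nu_+-\nu_-=\phi$. Consequently the products $\nu_z=\nu_{z_1}\otimes\dots\otimes\nu_{z_k}$ all define the same linear functional $\Lambda$ on the polynomials of degree at most $2T$ in the $kn$ variables.

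The measure $\nu_z$ is supported on inputs whose list of values is $z$, and $p_z$ vanishes on these. Hence $\Lambda(p_z)=0$ for every $z$. This contradicts $\Lambda(\sum_zp_z)=\Lambda(1)=1$.

Finally, $T_k(f)$ is nonincreasing in $k$. Its limit therefore exists and obeys both bounds. \qed

\end{document}
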